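# Lipschitz Equilibrium Computation without Softmin: Tight Oracle Bounds for Stackelberg Models of Large Combinatorial Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based design of combinatorial congestion games (CCGs) needs an equilibrium solver whose output varies smoothly with the leader's $p$ parameters. Sakaue and Nakamura obtained one by replacing the linear minimization in the Frank–Wolfe algorithm with softmin, evaluated on a decision diagram of all strategies. We determine what is lost when softmin is unavailable. Consider affine costs, a small target $\varepsilon$ for the mean squared load error, and a number $n$ of resources exceeding a fixed polynomial in $p/\varepsilon$. Suppose that a solver can only ask for the best strategy under an order of its choice, which covers exact linear minimization and exact sampling from the softmin distribution. If it is accurate at every parameter value and $e^{\sqrt n}$-Lipschitz, then one evaluation requires $\Omega(p/\varepsilon)$ calls in the worst case. This bound is tight, whereas $O(1/\varepsilon)$ calls suffice if continuity is dropped or softmin is allowed. We also determine how the complexity decreases when the solver may fail with small probability.

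## 1 Introduction

In a combinatorial congestion game (CCG), each of infinitely many players selects a combination of resources, such as a path or a Steiner tree. In its Stackelberg model, a leader tunes the resource costs to obtain a good equilibrium. A natural approach is to approximate the equilibrium iteratively and differentiate the result with respect to the leader's parameters.

The Frank–Wolfe algorithm [2] is unsuitable for this purpose, because its linear minimization oracle (LMO) jumps between strategies as the parameters move. Sakaue and Nakamura [1] therefore replaced the LMO with softmin, a weighted average of all strategies, which they compute on a zero-suppressed binary decision diagram (ZDD). They identify the need for a compact ZDD as a limitation. Many strategy sets, such as simple paths, have a fast LMO even though averaging over them is hard.

Can their approach be improved so that it needs only an LMO, or only samples from the softmin distribution, with a comparable number of calls?

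**Our contribution** is a negative answer with tight bounds. Let $p$ be the number of parameters and $\varepsilon$ the target error. The following statements concern affine costs, small $\varepsilon$, and at least $\mathrm{poly}(p/\varepsilon)$ resources.

- Suppose that each oracle call returns the best strategy under some order. A solver that is accurate at every parameter value then needs $\Omega(p/\varepsilon)$ calls in the worst case, even if its Lipschitz constant may be $e^{\sqrt n}$ (Theorem 1). We make no linear-span assumption, and the output need not be feasible.
- An infinitely differentiable solver attains this bound with an LMO (Theorem 2). The two theorems also give the optimal dependence on a permitted failure probability (Corollary 3).
- With softmin, $O(1/\varepsilon)$ calls meet the same requirements (Proposition 4). Softmin thus saves a factor of $\Omega(p)$.

In this regime, one evaluation of a smooth LMO-based solver costs as much as $\Theta(p)$ runs of Frank–Wolfe. This is the overhead of finite differences, which backpropagation is meant to avoid.

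**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\mathbf 1_S$ be the indicator vector of $S\subseteq[n]$. Norms without a subscript are Euclidean.

### 1.1 Problem setting

**Games.** A nonempty family $\mathcal S\subseteq 2^{[n]}$ of strategies determines the load polytope $\mathcal C=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal S\}$. The leader chooses $\theta\in\Theta=[0,1]^p$, and resource $i$ costs $y_i+b_i(\theta)$ under load $y_i$. Each *toll* $b_i$ is affine, nonnegative on $\Theta$, and $n^2$-Lipschitz with respect to $\|\cdot\|_\infty$. The equilibrium load $y(\theta)$ minimizes the potential
$$f(y;\theta)=\tfrac12\|y\|^2+\langle b(\theta),y\rangle$$
over $\mathcal C$. In any decomposition of $y(\theta)$ into strategies, all strategies used have minimum cost.

We call $\hat y\in\mathbb R^n$ *$\varepsilon$-accurate* at $\theta$ if $\|\hat y-y(\theta)\|^2\le\varepsilon n$. By strong convexity, every $\hat y\in\mathcal C$ with potential gap at most $\varepsilon n/2$ is $\varepsilon$-accurate.

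**Oracles.** A *selection oracle* receives a total order on $2^{[n]}$ and returns the first member of $\mathcal S$. The *softmin oracle* of [1] receives $c\in\mathbb R^n$ and returns
$$\mu_{\mathcal S}(c)=\frac{\sum_{S\in\mathcal S}e^{-\langle c,\mathbf 1_S\rangle}\mathbf 1_S}{\sum_{S\in\mathcal S}e^{-\langle c,\mathbf 1_S\rangle}}.$$

**Pipelines.** A *pipeline with $N$ calls* knows $n$, $p$, and $b$, but accesses $\mathcal S$ only through its oracle. Given $\theta$ and a random seed, it makes at most $N$ adaptive calls and outputs $\hat y(\theta)\in\mathbb R^n$. All other computation is free. It is an *$(\varepsilon,\Lambda,\beta)$-pipeline* if, for every $\mathcal S$:

1. for every seed, $\|\hat y(\theta)-\hat y(\theta')\|\le\Lambda\|\theta-\theta'\|_\infty$ on $\Theta$;
2. for every $\theta\in\Theta$, the output is $\varepsilon$-accurate with probability at least $1-\beta$.

For a differentiable pipeline, the first condition only bounds the size of the derivatives. They need not approximate the true ones.

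**Example 1: optimization.** Ordering subsets by a linear cost, with lexicographic tie-breaking, gives an exact LMO. Other orders give nearest-extreme-point oracles [8] and minimization under side constraints.

**Example 2: sampling.** Ordering subsets by $\langle c,\mathbf 1_S\rangle$ minus independent Gumbel variables gives an exact sample from the softmin distribution. Our lower bound therefore covers Monte Carlo versions of the method of [1].

### 1.2 Related work

Masiha et al. [3] treat Stackelberg models of CCGs with an LMO by giving up differentiability and applying a zeroth-order method. Differentiable layers built on LMOs use regularization or random perturbation [9–11]. Epasto et al. [12] study trade-offs between accuracy and smoothness for softmax functions on explicitly listed options.

The classical LMO lower bound is $\Omega(1/\varepsilon)$ [4, 5], and recent work gives lower bounds for strongly convex feasible sets [6, 7]. These results concern a single problem, for which Frank–Wolfe always succeeds in $O(1/\varepsilon)$ calls. We know of no earlier bound in which regularity across a family of problems multiplies this cost by the number of parameters.

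Our proof draws on three lines of work. Topological covering arguments give lower bounds for list replicability [13–16], and we use the Lebesgue covering theorem in the same spirit. Directions that can only be discovered sequentially come from parallel convex optimization [17, 18]. Tracing an accurate output to one observed sample is the idea behind fingerprinting [19, 20]. The new ingredient is a strategy set on which the $p+1$ computations found by the topological argument cannot share their work.

## 2 Oracle complexity of Lipschitz equilibrium computation

### 2.1 Technical overview

A smooth pipeline can interpolate between $p+1$ Frank–Wolfe solutions computed at nearby parameters. This seems wasteful, since nearby problems should be able to share most of their iterations. We construct a game in which they cannot.

Its strategies are grouped into *nodes*, each with a level and a set of ancestors. The oracle never returns a strategy from a node before it has returned one from each ancestor. The reason is that a node with an unseen ancestor looks statistically identical to another node that offers a larger Hamming ball of strategies. By concentration of measure, the larger ball is at least as good under whichever order is queried.

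An accurate output correlates with the private noise of some observed node of high level. A Lipschitz output retains this correlation at nearby parameters, so the runs there must observe the same node. Each such node has a fixed chain of $\Omega(1/\varepsilon)$ ancestors ending at a root, and each root serves only a limited region of $\Theta$. The covering theorem then gives one run that contains $p+1$ chains with different roots. These chains are disjoint.

### 2.2 Lower bound

**Theorem 1.** *There is an absolute constant $C\ge16$ with the following property. Let $p,T\ge1$ be integers, $\Lambda\ge2$, and $n\ge C((p+1)T)^{12}\ln\Lambda$. There exist tolls $b$ such that, for each $q\in\{0,\dots,p\}$, every $(\varepsilon,\Lambda,\beta)$-pipeline with $N$ selection calls and*
$$\varepsilon\le 10^{-9}/T,\qquad \beta\le\tfrac12(2\Lambda)^{-q}$$
*satisfies $N\ge(q+1)T$.*

Section 3 constructs the games, and Appendix A completes the proof.

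### 2.3 Matching upper bound

We use shifted grids, a classical device from dimension theory. Put $\delta=\varepsilon/(2n^2)$ and $\omega=1/(2p\sqrt\Lambda)$. Let $\chi:\mathbb R\to[0,1]$ be a $1$-periodic $C^\infty$ function that vanishes near $\mathbb Z$, equals $1$ at distance at least $\omega$ from $\mathbb Z$, and satisfies $|\chi'|\le2/\omega$.

> **Algorithm 1: Smooth interpolation of $q+1$ Frank–Wolfe runs**
>
> 1. Draw the seed $o$ uniformly from $[0,1]^p$, and set $Y_{q+1}=0$.
> 2. For $j=q,\dots,0$:
>    - Put $\xi^j(\theta)=\theta/\delta+o+\frac{j}{p+1}\mathbf 1$ and $\chi_j=\prod_{i\in[p]}\chi(\xi^j_i(\theta))$.
>    - Let $\theta^j$ be the center of the cube $\{\theta'\in\mathbb R^p:\lfloor\xi^j(\theta')\rfloor=\lfloor\xi^j(\theta)\rfloor\}$.
>    - Compute $X_j$ by $\lceil8/\varepsilon\rceil$ Frank–Wolfe steps on $f(\cdot;\theta^j)$.
>    - Set $Y_j=\chi_jX_j+(1-\chi_j)Y_{j+1}$.
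> 3. Return $Y_0$.

**Theorem 2.** *Let $0<\varepsilon\le1$, $n\ge16p^3/\varepsilon$, $\Lambda\ge n^7$, and $q\in\{0,\dots,p\}$. For any tolls as in Section 1.1, Algorithm 1 is an $(\varepsilon,\Lambda,\beta)$-pipeline with $(q+1)\lceil8/\varepsilon\rceil$ LMO calls and $C^\infty$ output. Here $\beta=\Lambda^{-(q+1)/2}$ if $q<p$, and $\beta=0$ if $q=p$.*

**Corollary 3.** *Let $0<\varepsilon\le10^{-9}$, $0\le\beta\le1/2$, $\Lambda\ge n^7$, and $n\ge C(p/\varepsilon)^{12}\ln\Lambda$. For worst-case tolls, the least number of calls of an $(\varepsilon,\Lambda,\beta)$-pipeline is*
$$\Theta\!\left(\frac1\varepsilon\min\left\{p,\ 1+\frac{\ln(1/\beta)}{\ln\Lambda}\right\}\right)$$
*for both LMOs and selection oracles. For $\beta=0$, it is $\Theta(p/\varepsilon)$.*

### 2.4 Comparison with softmin

Frank–Wolfe with softmin is known to converge at rate $O(1/T)$ [1, Section 2.1; 4]. We record a version with an explicit Lipschitz bound.

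**Proposition 4.** *For $0<\varepsilon\le1$ and any tolls as in Section 1.1, there is a deterministic $(\varepsilon,\Lambda,0)$-pipeline with $\lceil8/\varepsilon\rceil$ softmin calls, $C^\infty$ output, and $\Lambda=n^{5/2}(1+n/\varepsilon)^{\lceil8/\varepsilon\rceil}$.*

For example, take $\varepsilon\le10^{-9}$, $n\ge C^2(p/\varepsilon)^{24}$, $\Lambda=e^{\sqrt n}$, and $\beta=0$. Both Corollary 3 and Proposition 4 apply. The same task then takes $O(1/\varepsilon)$ softmin calls and $\Theta(p/\varepsilon)$ selection calls. The proofs for Sections 2.3 and 2.4 are in Appendix B.

## 3 Construction of hard games

Under the assumptions of Theorem 1, set
$$Q=(p+1)T,\quad H=3600T,\quad G=16Q,\quad R=2p,\quad M=2QR,$$
$$P=Q(GH+1),\qquad \eta=\frac1{10^6PH},\qquad k=\lfloor n/3\rfloor .$$
Since $\eta^{-2}=O(Q^8)$, a large $C$ ensures that $k\ge\max\{n/4,\ \eta^{-2},\ p(M+1),\ 8M^2\}$.

### 3.1 Resources and tolls

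There are $2k$ *sign resources* $(i,+)$ and $(i,-)$, for $i\in[k]$, with zero tolls. There are also *location resources* $(j,i)$, for $j\in[p]$ and $i\in\{0,\dots,M\}$, with tolls
$$b_{j,i}(\theta)=4k(i^2-2iM\theta_j+M^2)=4k\big((i-M\theta_j)^2+M^2(1-\theta_j^2)\big).\tag{1}$$
These tolls satisfy the requirements of Section 1.1. The remaining resources are unused and have zero tolls.

Every strategy will be a pair $(x,w)$ of a *location* $x\in\{0,\dots,M\}^p$ and a sign vector $w\in\{\pm1\}^k$. It uses the resources $(j,x_j)$ and $(i,w_i)$.

### 3.2 Nodes

A *type* is a pair $\tau=(s,x)$ of a *level* $s\in\{0,1/G,2/G,\dots,H\}$ and a location $x$. Write $\tau^+=(s+1/G,x)$. With orthonormal vectors $e_0,\dots,e_{H+1}$, put
$$\psi(s)=\sum_{\ell}\max\{0,1-|s-\ell|\}\,e_\ell .$$
The entries of $\psi(s)$ are nonnegative and sum to one. Let $\phi(x)$ be the indicator vector of the box $x+\{0,\dots,R-1\}^p$, scaled to unit norm. Then
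$$\langle\phi(x),\phi(x')\rangle=\prod_{j\in[p]}\max\{0,1-|x_j-x'_j|/R\}.\tag{2}$$
This is at least $1/2$ if $\|x-x'\|_\infty\le1$, and it vanishes if $\|x-x'\|_\infty\ge R$. Define
$$m_{(s,x)}=\tfrac12\,\psi(s)\otimes\phi(x).$$

We define nodes by induction on their *height* $0,\dots,Q-1$. A node is a triple $v=(\tau,U,j)$ consisting of a type, a set $U=U(v)$ of nodes of smaller height, and a copy index $j\in[Q]$. Its height is $|U|$. We require $U$ to be *closed*, meaning that $U(u)\subseteq U$ for all $u\in U$. Let $V$ be the set of all such triples, and write $\tau(v)=(s(v),x(v))$.

A node $v$ can be encoded by listing $U(v)\cup\{v\}$ in order of height. For each of the at most $Q$ entries, we give its type, its copy index, and a subset of the earlier entries. Hence
$$\ln|V|=O(Q^3).\tag{3}$$

Take orthonormal vectors $g_v,h_v$ ($v\in V$), orthogonal to all $e_\ell\otimes\phi(x)$, and let $\mathcal G_U=\mathrm{span}\{g_u:u\in U\}$. We assign to each node the unit vector
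$$a_v=m_{\tau(v)}+z_v+\sigma_vh_v,\qquad z_v=\tfrac12g_v+\hat z_v .$$
Here $\sigma_v>0$ normalizes $a_v$, and $\hat z_v\in\mathcal G_{U(v)}$ solves
$$\langle\hat z_v,z_u\rangle=\langle m_{\tau(v)^+}-m_{\tau(v)},\,m_{\tau(u)}\rangle\qquad(u\in U(v)).\tag{4}$$
Thus, judged by its inner products with its ancestors, $v$ appears to have type $\tau(v)^+$.

**Lemma 1.** *System (4) has a unique solution in $\mathcal G_{U(v)}$. Moreover, $\|\hat z_v\|\le1/(4\sqrt Q)$ and $\sigma_v\ge1/2$.*

*Proof.* We use induction on the height. Since $U=U(v)$ is closed, $g_u\mapsto z_u$ defines a linear map $Z$ on $\mathcal G_U$. By the induction hypothesis, $Z-I/2$ has Frobenius norm at most $1/4$. Hence $Z$ is invertible and $\|Z^{-1}\|\le4$. Each right-hand side of (4) has absolute value at most $1/G$, so $\|\hat z_v\|\le4\sqrt Q/G=1/(4\sqrt Q)$. Finally, $\sigma_v^2\ge1-\frac14-\frac14-\frac1{16}>\frac14$. ∎

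Call $u\in U(v)$ a *link* of $v$ if the right-hand side of (4) is nonzero. The vector $\psi(s+1/G)-\psi(s)$ is supported on $\{\lfloor s\rfloor,\lfloor s\rfloor+1\}$. Together with (2), this shows that every link satisfies
$$s(u)>s(v)-2,\qquad\|x(u)-x(v)\|_\infty<R.\tag{5}$$

The *rank* of $v$ is the integer $\rho(v)=QG\,s(v)+|U(v)|<P$. We say that $v'$ *shadows $v$ on* a set $W$ of nodes if
$$x(v')=x(v),\qquad\rho(v')<\rho(v),\qquad\langle a_{v'},a_u\rangle=\langle a_v,a_u\rangle\quad(u\in W).$$

**Lemma 2.** *Let $W$ be closed, $|W|<Q$, and $v\notin W$. If no node shadows $v$ on $W$, then $U(v)\subseteq W$, and $v$ has level zero or has a link.*

*Proof.* For $u\in W$ we have $z_u\in\mathcal G_W$. Thus every node $v'\notin W$ satisfies
$$\langle a_{v'},a_u\rangle=\langle m_{\tau(v')},m_{\tau(u)}\rangle+\langle\hat z_{v'},z_u\rangle\qquad(u\in W).\tag{6}$$

Suppose that $U(v)\not\subseteq W$. The set $U'=U(v)\cap W$ is closed. Choose a copy index $j$ such that $v'=(\tau(v),U',j)\notin W$. The orthogonal projection of $\hat z_v$ onto $\mathcal G_W$ lies in $\mathcal G_{U'}$ and satisfies (4) for all $u\in U'$. By uniqueness, it equals $\hat z_{v'}$. Since $|U'|<|U(v)|$, equation (6) shows that $v'$ shadows $v$.

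Suppose next that $s(v)>0$ and $v$ has no link. Then $\hat z_v=0$. Let $v'=((s(v)-1/G,x(v)),W,1)$. It lies outside $W$, because all members of $W$ have height less than $|W|$. Its rank is $QG\,s(v)-Q+|W|<\rho(v)$. By (4) and (6), both $a_v$ and $a_{v'}$ have inner product $\langle m_{\tau(v)},m_{\tau(u)}\rangle$ with each $a_u$, $u\in W$. So $v'$ shadows $v$. ∎

### 3.3 Strategies

All vectors above lie in one finite-dimensional space. Let $\Xi$ be a matrix mapping this space to $\mathbb R^k$, with independent standard Gaussian entries. Define
$$w_v=\mathrm{sign}(\Xi a_v),\qquad r_v=(P-\rho(v))\eta k,$$
$$\mathcal S_v=\{(x(v),w):d_{\rm H}(w,w_v)\le r_v\},\qquad\mathcal S=\bigcup_{v\in V}\mathcal S_v,$$
where $d_{\rm H}$ is the Hamming distance on $\{\pm1\}^k$. Every radius is at most $k/(10^6H)$, and a node of lower rank has a radius larger by at least $\eta k$.

## 4 Conclusion and discussion

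For games with sufficiently many resources, an everywhere accurate Lipschitz pipeline based on selection needs $\Theta(p/\varepsilon)$ calls, in the range of Lipschitz constants covered by Corollary 3. Averaging over strategies is therefore an essential part of the approach of [1]. Our potentials have condition number one. In this regime, the bound also constrains LMO-based attempts to make linearly convergent Frank–Wolfe variants differentiable, a direction proposed in [1].

The result has several limitations. It concerns a worst-case budget of calls, and Corollary 3 shows that the factor $p$ disappears if failure probability $\Lambda^{-O(1)}$ is acceptable. The hard strategy sets are not network structures, their tolls are polynomially large, and we have not optimized the constants or the exponent $12$. Algorithm 1 serves only to show tightness, and we do not claim that its derivatives are informative. The separation uses the unaccelerated softmin method and does not determine the optimal number of softmin calls. Finally, we leave open whether continuity alone, with no bound on $\Lambda$, forces $\Omega(p/\varepsilon)$ calls.

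# Appendix

## A Proof of Theorem 1

Besides standard Gaussian and sub-Gaussian tail bounds, we use two classical results.

- **Bounded differences [21].** Suppose that a function of $k$ independent variables changes by at most one when one variable changes. It exceeds its mean by at least $t$ with probability at most $e^{-2t^2/k}$. The same bound holds for the lower tail.
- **Lebesgue covering theorem [22].** If finitely many closed sets cover $[0,1]^q$ and none meets two opposite facets, then some point lies in at least $q+1$ of them.

If $N\ge Q$, there is nothing to prove. Assume that $N<Q$, and pad each run to exactly $N$ calls. Let $A=\lceil\Lambda\rceil$ and
$$\Gamma=\{0,1/A,\dots,1\}^q\times\{0\}^{p-q},\qquad|\Gamma|\le(2\Lambda)^q.$$
For $\theta\in\Gamma$, let $x_\theta$ be a coordinatewise nearest integer point to $M\theta$.

The *signed part* of a load vector $y$ is $(y_{i,+}-y_{i,-})_{i\in[k]}$. We write $\bar w(\theta)$ and $\hat w(\theta)$ for the signed parts of $y(\theta)$ and $\hat y(\theta)$. Put
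$$\mathrm{cor}(w,a)=\langle w,\Xi a\rangle/k,$$
and define unit *test vectors*
$$t^{\rm lo}_x=\frac1{\sqrt{2T+1}}\sum_{\ell=0}^{2T}e_\ell\otimes\phi(x),\qquad t^{\rm hi}_x=\frac1{\sqrt{H-2T}}\sum_{\ell=2T+1}^{H}e_\ell\otimes\phi(x).$$
For $\theta\in\Gamma$ and a set $W$ of fewer than $Q$ nodes, let
$$\tilde t_{\theta,W}=t^{\rm hi}_{x_\theta}-\sum_{u\in W}\kappa_uh_u,\qquad\kappa_u=\langle t^{\rm hi}_{x_\theta},a_u\rangle/\sigma_u\in[0,1].\tag{A1}$$
This vector has norm at most $\sqrt Q$ and is orthogonal to every $a_u$ with $u\in W$.

### A.1 Concentration

Fix a seed. For $\theta\in\Gamma$ and a fixed sequence of nodes $v_1,\dots,v_j$ with $0\le j\le N$, the *simulated run* answers the $i$th query with the first member of $\mathcal S_{v_i}$. Write $W=\{v_1,\dots,v_j\}$. The next query of this run, or its output if $j=N$, is a function of $(\Xi a_u)_{u\in W}$ alone.

**Lemma A1.** *For each seed, the following hold simultaneously with probability at least $3/4$ over $\Xi$.*

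*(a) If $a$ is a test vector or some $h_v$, then $\|\Xi a\|\le2\sqrt k$. Consequently, $|\mathrm{cor}(w,a)|\le2\|w\|/\sqrt k$ for all $w\in\mathbb R^k$.*

*(b) For every node $v$ and test vector $t$, we have $\mathrm{cor}(w_v,t)\ge\sqrt{2/\pi}\,\langle a_v,t\rangle-\eta$. Moreover, $\langle w_u,w_v\rangle\le\eta k$ whenever $a_u\perp a_v$.*

*(c) For every simulated run of length $N$, the signed part $\hat w$ of its output satisfies*
$$|\mathrm{cor}(\hat w,a)|\le\eta\|a\|\|\hat w\|/\sqrt k$$
*for $a=\tilde t_{\theta,W}$ and for every $a=h_v$ with $v\notin W$.*

*(d) Consider any simulated run of length less than $N$, and suppose that $v'$ shadows $v$ on $W$. In the next queried order, the first member of $\mathcal S_{v'}$ comes no later than the first member of $\mathcal S_v$.*

*Proof.* We show that each individual assertion fails with probability at most $2e^{-c\eta^2k}$, for an absolute constant $c>0$.

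Part (a) is the tail bound for the norm of a Gaussian vector. Both sums in (b) have independent terms whose sub-Gaussian norms are bounded by an absolute constant. The terms have means $\sqrt{2/\pi}\,\langle a_v,t\rangle$ and zero, respectively.

In (c), the vector $a$ is orthogonal to every $a_u$ with $u\in W$. Hence $\Xi a$ is independent of $\hat w$. Conditionally on $\hat w$, the variable $\langle\hat w,\Xi a\rangle$ is centered Gaussian with standard deviation $\|a\|\|\hat w\|$, which gives the bound.

For (d), condition on $(\Xi a_u)_{u\in W}$. This fixes the queried order. The unit vectors $a_v$ and $a_{v'}$ have the same projection onto $\mathrm{span}\{a_u:u\in W\}$. Therefore $w_v$ and $w_{v'}$ have the same conditional law, which is a product measure on $\{\pm1\}^k$.

Restrict the order to the pairs $(x(v),w)$, and let $I_i$ be the set of its first $i$ sign vectors. Let $D_i$ be the expectation of $d_{\rm H}(w,I_i)$ under the common conditional law. Since $D_{2^k}=0$, there is a least $i$ with $D_i\le r_v+\eta k/2$. By bounded differences, except with probability $2e^{-\eta^2k/2}$,
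$$d_{\rm H}(w_{v'},I_i)\le r_v+\eta k\le r_{v'}\qquad\text{and}\qquad d_{\rm H}(w_v,I_{i-1})>r_v .$$
The second condition is vacuous if $i=1$. The ball of $v'$ thus meets $I_i$, while the ball of $v$ misses $I_{i-1}$. This proves (d).

There are $O(|\Gamma|\,Q\,|V|^{Q+2})$ assertions in total. By (3), the logarithm of this number is $O(Q^4\ln\Lambda)$. Since $\eta^{-2}=O(Q^8)$ and $k\ge CQ^{12}\ln\Lambda/4$, a union bound finishes the proof for large $C$. ∎

For every $\Xi$, the pipeline is $\varepsilon$-accurate on all of $\Gamma$ with probability at least $1-\beta|\Gamma|\ge1/2$ over the seed. As $1/2+3/4>1$, we can fix $\Xi$ and a seed such that (a)–(d) hold and the output is accurate on all of $\Gamma$. The rest of the proof is deterministic.

### A.2 What a run observes

Define the *owner* of a strategy $S\in\mathcal S$ to be a node of least rank with $S\in\mathcal S_v$, breaking ties by a fixed rule. Let $W(\theta)$ be the set of owners of the answers in the actual run at $\theta$. Then $|W(\theta)|\le N$.

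An answer is first in $\mathcal S$, so it is also first in its owner's set $\mathcal S_v$. The actual run therefore coincides with the simulated run for its own sequence of owners, and (c) and (d) apply to it.

**Lemma A2.** *For each $\theta\in\Gamma$, the set $W(\theta)$ is closed, and each of its members of positive level has a link.*

*Proof.* Suppose that the set $W$ of owners seen so far has these properties, and that the next answer $S$ has owner $v\notin W$. If some $v'$ shadowed $v$ on $W$, then by (d) the first member of $\mathcal S_{v'}$ would come no later than $S$. Since $S$ is first in $\mathcal S$, this would give $S\in\mathcal S_{v'}$, contradicting the minimality of $\rho(v)$. By Lemma 2, the set $W\cup\{v\}$ has both properties. ∎

### A.3 What an accurate output reveals

**Lemma A3.** *For each $\theta\in\Gamma$,*
$$\|\bar w(\theta)\|\le\sqrt{2k/H},\qquad\mathrm{cor}(\bar w(\theta),t^{\rm hi}_{x_\theta})\ge0.08/\sqrt H .$$

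*Proof.* Fix a decomposition of $y(\theta)$ into strategies, and write $\bar w=\bar w(\theta)$. If $|x_j-M\theta_j|\ge1$ for some $j$, then by (1) the total toll at $x$ exceeds that at $x_\theta$ by at least $3k$. The load-dependent part of any strategy's cost lies in $[0,k+p]$, and $k+p<3k$. Hence no such location is used, and every used location satisfies $\|x-x_\theta\|_\infty\le1$.

At any location $x$, the $H$ nodes $((\ell,x),\emptyset,1)$, $\ell\in[H]$, have pairwise orthogonal vectors $a_v$. By (b), the average of their centers $w_v$ has squared norm at most $k/H+\eta k\le2k/H$. Replace each used strategy by this uniform mixture at the same location. The location loads do not change. The sign resources contribute $(k+\|w\|^2)/4$ to the potential, where $w$ is the signed part. Optimality of $y(\theta)$ and convexity of the squared norm give $\|\bar w\|^2\le2k/H$.

Let $\lambda_v$ be the total weight of strategies owned by $v$ in the original decomposition. If $(x(v),w)\in\mathcal S_v$, then $\|w-w_v\|\le2\sqrt{r_v}\le0.002\sqrt{k/H}$. For every test vector $t$, we have $\langle a_v,t\rangle\ge0$. Using (a), (b), and $\sqrt{2/\pi}\ge3/4$, we obtain
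$$\mathrm{cor}(\bar w,t)\ge\frac34\sum_v\lambda_v\langle a_v,t\rangle-\frac{0.01}{\sqrt H}.\tag{A2}$$

Put $\alpha=\sum_v\lambda_v\sum_{\ell\le2T}\psi(s(v))_\ell$. By (2),
$$\sum_v\lambda_v\langle a_v,t^{\rm lo}_{x_\theta}\rangle\ge\frac{\alpha}{4\sqrt{3T}},\qquad\sum_v\lambda_v\langle a_v,t^{\rm hi}_{x_\theta}\rangle\ge\frac{1-\alpha}{4\sqrt H}.$$
By (a), $\mathrm{cor}(\bar w,t^{\rm lo}_{x_\theta})\le2\sqrt{2/H}$. Thus (A2) gives $\alpha/(10\sqrt T)\le3/\sqrt H$, that is, $\alpha\le1/2$. Applying (A2) to $t^{\rm hi}_{x_\theta}$ gives the lower bound $(3/32-0.01)/\sqrt H\ge0.08/\sqrt H$. ∎

**Lemma A4.** *For each $\theta\in\Gamma$, there is a node $v_\theta$ with $s(v_\theta)>2T$ and $\|x(v_\theta)-x_\theta\|_\infty<R$ that belongs to $W(\theta')$ for every $\theta'\in\Gamma$ with $\|\theta'-\theta\|_\infty\le1/A$.*

*Proof.* Accuracy and $n\le4k$ give
$$\|\hat w(\theta)-\bar w(\theta)\|^2\le2\varepsilon n\le10^{-4}k/H.$$
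Lemma A3 and (a) then show, for every $\theta\in\Gamma$, that
$$\|\hat w(\theta)\|\le\sqrt k,\qquad\mathrm{cor}(\hat w(\theta),t^{\rm hi}_{x_\theta})\ge0.06/\sqrt H.$$
By (c), $|\mathrm{cor}(\hat w(\theta),\tilde t_{\theta,W(\theta)})|\le\eta\sqrt Q\le0.01/\sqrt H$. Substituting (A1) yields
$$\sum_{u\in W(\theta)}\kappa_u\,\mathrm{cor}(\hat w(\theta),h_u)\ge\frac{0.05}{\sqrt H}.$$
There are fewer than $Q$ terms, and $\kappa_u\in[0,1]$. So some $v=v_\theta$ satisfies
$$\kappa_v>0,\qquad\mathrm{cor}(\hat w(\theta),h_v)\ge\frac1{20Q\sqrt H}>4\eta .$$
The inequality $\kappa_v>0$ implies the claims about its level and location.

Now let $\theta'\in\Gamma$ satisfy $\|\theta'-\theta\|_\infty\le1/A$. The Lipschitz condition gives $\|\hat w(\theta')-\hat w(\theta)\|\le\sqrt2$. By (a) and $k\ge\eta^{-2}$,
$$\mathrm{cor}(\hat w(\theta'),h_v)>4\eta-2\sqrt{2/k}>\eta .$$
If $v\notin W(\theta')$, then (c) would bound the left-hand side by $\eta$. Hence $v\in W(\theta')$. ∎

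### A.4 Disjoint chains

*Proof of Theorem 1.* For each node $v$ of positive level that has a link, fix one link $\pi(v)$, independently of $\theta$. For $\theta\in\Gamma$, form the *chain*
$$v_\theta,\ \pi(v_\theta),\ \pi^2(v_\theta),\ \dots$$
Heights strictly decrease along it. By Lemma A2, it stays in $W(\theta)$ and ends at a node of level zero, its *root*. Two chains that share a node have the same root, so chains with different roots are disjoint.

By (5) and $s(v_\theta)>2T$, each chain has at least $T$ nodes. It also has at most $N\le Q-1$ nodes. By (5) and Lemma A4, the location $x$ of its root satisfies
$$\|x-M\theta\|_\infty\le(Q-1)R+\tfrac12<M/2.\tag{A3}$$

If $q=0$, a single chain proves $N\ge T$. Otherwise, identify $\Gamma$ with a grid in $[0,1]^q$ and color each point by the root of its chain. By (A3), no color occurs on two opposite facets.

For each color, take the union of the closed $\ell_\infty$-balls of radius $1/(2A)$ around its grid points, intersected with $[0,1]^q$. Such a ball meets a facet only if its center lies on that facet. These sets therefore satisfy the hypotheses of the Lebesgue covering theorem. We obtain points $\theta^0,\dots,\theta^q\in\Gamma$ with distinct colors and pairwise $\ell_\infty$-distances at most $1/A$.

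By Lemma A4, all of $v_{\theta^0},\dots,v_{\theta^q}$ belong to $W(\theta^0)$. This set is closed, so it contains their $q+1$ disjoint chains. Hence $N\ge|W(\theta^0)|\ge(q+1)T$. ∎

## B Proofs of the upper bounds and Corollary 3

We first recall the standard Frank–Wolfe estimate [4] in the form needed here. It holds for every $\theta\in\mathbb R^p$, which we omit from the notation.

**Lemma B1.** *Let $x_0=0$ and $x_{t+1}=(1-\gamma_t)x_t+\gamma_ts_t$, where $\gamma_t=2/(t+2)$. Suppose that $s_t\in\mathcal C$ minimizes $\langle\nabla f(x_t),\cdot\rangle$ over $\mathcal C$ up to additive error $\nu$. Then, for $t\ge1$, we have $x_t\in\mathcal C$ and $f(x_t)-\min_{\mathcal C}f\le\nu+2n/(t+2)$.*

*Proof.* Feasibility follows from $\gamma_0=1$. Let $E_t=f(x_t)-\min_{\mathcal C}f-\nu$. Convexity and $\|s_t-x_t\|^2\le n$ give $E_{t+1}\le(1-\gamma_t)E_t+\gamma_t^2n/2$. Thus $E_1\le n/2$, and induction gives $E_{t+1}\le2n(t+1)/(t+2)^2\le2n/(t+3)$. ∎

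*Proof of Theorem 2.* The vector $X_j$ is constant on each cube of grid $j$, and $\chi_j$ vanishes near the cube boundaries. Hence every $Y_j$ is $C^\infty$, with values in $[0,1]^n$. The function $\chi_j$ is $2p/(\omega\delta)$-Lipschitz. Differentiating the recursion for $Y_j$ gives
$$\mathrm{Lip}(Y_0)\le(q+1)\frac{2p\sqrt n}{\omega\delta}\le\frac{16p^3}{\varepsilon}\,n^{5/2}\sqrt\Lambda\le n^{7/2}\sqrt\Lambda\le\Lambda .$$

Since $\|\theta-\theta^j\|_\infty\le\delta/2$, Lemma B1 with $\nu=0$ gives
$$f(X_j;\theta)-f(y(\theta);\theta)\le\frac{\varepsilon n}4+\|b(\theta)-b(\theta^j)\|_1\le\frac{\varepsilon n}4+\frac{n^3\delta}2=\frac{\varepsilon n}2 .$$
If some $\chi_j$ equals $1$, then $Y_0$ is a convex combination of $X_0,\dots,X_q$ and is therefore $\varepsilon$-accurate.

Otherwise, for each $j$ there is a coordinate $i_j$ such that $\xi^j_{i_j}(\theta)$ is at distance less than $\omega$ from $\mathbb Z$. Different grid shifts differ modulo one by at least $1/(p+1)\ge2\omega$, so $i_0,\dots,i_q$ are distinct. This is impossible if $q=p$. If $q<p$, the independence of the coordinates of $o$ and a union bound limit its probability to $(2p\omega)^{q+1}=\Lambda^{-(q+1)/2}$. ∎

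*Proof of Corollary 3.* For the lower bound, apply Theorem 1 with
$$T=\lfloor10^{-9}/\varepsilon\rfloor,\qquad q=\min\left\{p,\ \left\lfloor\frac{\ln(1/(2\beta))}{\ln(2\Lambda)}\right\rfloor\right\}.$$
Its assumption on $n$ holds because $(p+1)T\le p/\varepsilon$. For the upper bound, apply Theorem 2 with $q=\min\{p,\lfloor2\ln(1/\beta)/\ln\Lambda\rfloor\}$. If $\beta=0$, take $q=p$ in both. In each case, $q+1$ is within an absolute constant factor of $\min\{p,1+\ln(1/\beta)/\ln\Lambda\}$. ∎

*Proof of Proposition 4.* Run the iteration of Lemma B1 with
$$s_t=\mu_{\mathcal S}\big((4/\varepsilon)(x_t+b(\theta))\big).$$
The softmin distribution minimizes the expected cost minus $\varepsilon/4$ times the entropy, and the entropy is at most $\ln|\mathcal S|\le n$. We may therefore take $\nu=\varepsilon n/4$. After $\lceil8/\varepsilon\rceil$ steps, the potential gap is at most $\varepsilon n/2$.

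Every step is $C^\infty$ in $\theta$. The Jacobian of $\mu_{\mathcal S}$ is minus the covariance matrix of a random $0/1$ vector, so its norm is at most $n/4$. The map $b$ is $n^{5/2}$-Lipschitz from $\ell_\infty$ to $\ell_2$. The Lipschitz constant $J_t$ of $x_t$ thus satisfies $J_0=0$ and
$$J_{t+1}\le J_t+(n/\varepsilon)(J_t+n^{5/2}).$$
Hence $J_t\le n^{5/2}(1+n/\varepsilon)^t$. ∎
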